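# THE PRICE OF DESIGN CALIBRATION IN BAYESIAN INFERENCE FOR A FINITE POPULATION

Claude

*Autonomous unpublished manuscript*

Let the values of a finite population be iid given a random distribution $F$ with an arbitrary prior. Fix a uniformly bounded class of functions with uniformly polynomial bracketing numbers, such as the indicators of orthants. We reweight $F$ by a bounded random density, which is uniformly close to one with high probability. The posterior of the standardized population empirical distribution then merges with a Brownian bridge, uniformly over all samples to which Bayes' formula applies. Under simple random sampling, credible bands and intervals have asymptotically nominal design coverage, uniformly over nondegenerate populations outside a set of prior probability zero. A variant gives intervals under Poisson sampling with probabilities bounded away from zero and one.

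For large $n$ the reweighting lowers the log marginal likelihood of $n$ values by at most $r_n$, where $r_n$ is any prescribed sequence with $r_n/\log n\to\infty$. For the distribution function in regular continuous parametric models, this condition is necessary. At a cost of order $(\log n)^\beta$, $0<\beta<1$, the smallest posterior radius about the sample distribution function that can be guaranteed for every initial prior is asymptotic to $\{(1-\beta)\log\log n/(2n)\}^{1/2}$.

*Key words and phrases.* Finite population, calibrated Bayes, Bernstein–von Mises theorem, Brownian bridge, exponential tilting, marginal likelihood.

## 1. Introduction

Ericson (1969) derived the standard estimates of survey sampling from exchangeable priors. Two limit theorems carry this agreement over to interval estimates. Scott (1971) allowed a broad class of priors but only finitely many possible values. Lo (1986) allowed a continuum of values and obtained a Brownian bridge limit, but only for the prior generated by the Dirichlet process of Ferguson (1973). Under that prior nearly all unsampled units repeat sampled values. More realistic models can fail in repeated sampling when they are slightly wrong (Hansen, Madow and Tepping (1983)), and Little (2012) accordingly asks for models whose inferences are calibrated to the design. This paper determines how much of a given model must be given up to obtain Lo's conclusion.

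Let $M_n^0$ and $M_n$ be the marginal laws of $n$ conditionally iid values under an initial prior $\Pi_0$ and a new prior $\Pi$. Say that $\Pi$ has *price* $r_n$ if

$$M_n\ge e^{-r_n}M_n^0\quad\text{for all large }n.\tag{1.1}$$

Then no data set favors the initial model by a Bayes factor above $e^{r_n}$. Equivalently, the cumulative logarithmic prediction loss rises by at most $r_n$. A Dirichlet process centered on a continuous model (Antoniak (1974)) costs order $n\log n$. We show that for classes with uniformly polynomial bracketing, every $\Pi_0$ can be calibrated at any price with $r_n/\log n\to\infty$, and that this condition cannot be weakened. The new prior does not depend on $n$ or on the population size, and it is carried by densities whenever $\Pi_0$ is.

Brownian bridge limits are known for particular priors on densities, in probability and at Hölder continuous true densities bounded away from zero (Castillo and Nickl (2014), Castillo (2017)). Ray (2017) treats adaptive priors in white noise. Natural priors can violate such limits (Rivoirard and Rousseau (2012), Castillo and Rousseau (2015)); see also Ritov, Bickel, Gamst and Kleijn (2014). Bounds valid for every sample were given by Diaconis and Freedman (1990) for finitely many categories. Müller and Norets (2016) obtain a prior with correct coverage at a given level and sample size by a fixed point argument. Yiu, Fong, Holmes and Rousseau (2023) correct a posterior after it has been computed, under contraction conditions.

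Expanding a model by exponential tilts is an old device (see Verdinelli and Wasserman (1998)), and Ray and van der Vaart (2020) add a least favorable direction to a prior to remove bias. Our computation of Laplace transforms by a shift follows Rivoirard and Rousseau and Castillo and Rousseau. The additional idea is to tilt a geometric number of times, as in the resolvent of a Markov chain, before one last tilt. This keeps the last tilt away from the boundary of its range whatever the initial prior and the data may be, and it replaces the usual tests and contraction conditions.

Section 2 constructs the prior, and Section 3 proves the limit theorem. Design coverage is obtained in Section 4 and the lower bounds in Section 5.

## 2. The prior and posterior distributions

Let $R$ be a complete separable metric space. A prior is the law of a random probability measure $F$ on $R$, and given $F$ the population values $X_1,\dots,X_N$ are iid $F$. Let $P_n$ and $H_N$ be the empirical distributions of the sample $x=(x_1,\dots,x_n)$ and of the population, and put $m=N-n$. Write $Gf=\int f\,dG$. Throughout, $\mathcal F$ is a countable class of measurable functions $R\to[0,1]$ with the following property.

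**DEFINITION 2.1.** The class $\mathcal F$ has *uniformly polynomial bracketing* if, for some integer $V\ge1$, the following holds. For each probability measure $G$ and each $l\ge1$ there are $2^{Vl}$ pairs of functions $0\le a_{li}\le b_{li}\le1$, jointly measurable in $G$ and their argument, such that $G(b_{li}-a_{li})\le2^{-l}$ and each $f\in\mathcal F$ satisfies $a_{li}\le f\le b_{li}$ for some $i$.

Indicators of lower orthants in $\mathbb R^q$ with rational corners qualify. Cut each axis at the marginal quantiles of $G$ of orders $j/(q2^l)$, and use closed orthants for $a$ and open ones for $b$. By right continuity, the restriction to rational corners does not change suprema. Finite classes and finite unions of qualifying classes also qualify.

For each $G$, list the functions

$$a_{li},\qquad a_{li}a_{lk},\qquad b_{li}-a_{li},\qquad a_{li}-a_{l-1,k}\ \ (l\ge2)$$

in a fixed order as $h_{lj}$, $j\le D_l=4^{Vl+1}$, padding with zeros. For an array $\xi=(\xi_{lj})$ with $\|\xi\|_1=\sum|\xi_{lj}|<\infty$, define the probability measure $G^\xi$ by

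$$dG^\xi/dG\ \propto\ \exp\Big(\sum\xi_{lj}h_{lj}\Big).$$

Thus $|\log dG^\xi/dG|\le2\|\xi\|_1$.

Fix $0<\eta\le1/4$ and put $\varepsilon_l=2^{-l}/D_l$. Under $\lambda_0$, let the $\xi_{lj}$ be independent with symmetric densities $p_l$ on $(-1,1)$, and set

$$s_n=-\log\lambda_0\{\|\xi\|_1\le\eta/(2n)\}.$$

Two choices of $p_l$ will be used, each with an associated sequence $\kappa_n$. The second is needed only for Theorem 5.2.

(I) $p_l(y)\propto(\sigma_l+|y|)^{\varepsilon_l-1}$ with $\sigma_l>0$, and $\kappa_n=1$.

(II) $\lambda_0\{|\xi_{lj}|\le y\}=\exp\{-\varepsilon_l(\log1/y)^\beta\}$ with $0<\beta<1$, and $\kappa_n=(\log n)^{1-\beta}$.

In Sections 2 and 3, constants $C$ and the meaning of "large $n$" never depend on $\Pi_0$, $G$ or $x$.

**LEMMA 2.1.** *If $r_n/\log n\to\infty$, the $\sigma_l$ in* (I) *can be chosen so that $s_n=o(\min(r_n,\log^2n))$. In* (II), *$s_n=O((\log n)^\beta)$. In both cases, for $n^{-1/2}\le t\le1/24$ and $0<|y|\le1/4$,*

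$$\int_{-2t}^{2t}p_l(y+u)\,du\le C\kappa_n\varepsilon_l^{-1}\,t\,p_l(y).\tag{2.1}$$

PROOF. Put $\tau_{ln}=\eta\varepsilon_l/(2n)$, so that $\log(1/\tau_{ln})\le C(l+\log n)$. If all $|\xi_{lj}|\le\tau_{ln}$, then $\|\xi\|_1\le\eta/(2n)$. Since $D_l\varepsilon_l=2^{-l}$, this gives the bound on $s_n$ in (II).

For (I), take integers $L_n\uparrow\infty$ so slowly that

$$\sum_{l\le L_n}lD_l=o(\min(r_n/\log n,\log n)).$$

Each $l$ exceeds $L_n$ for only finitely many $n$. Choose $\sigma_l$ so that $\sigma_l^{\varepsilon_l}\le\varepsilon_l\tau_{ln}^{\varepsilon_l}$ for these $n$. Dropping subscripts,

$$\lambda_0\{|\xi_{lj}|\le\tau\}=\frac{(\sigma+\tau)^\varepsilon-\sigma^\varepsilon}{(\sigma+1)^\varepsilon-\sigma^\varepsilon}.$$

This is at least $\tau$ by concavity. It is at least $(1-\varepsilon)\tau^\varepsilon$ when $l>L_n$, because the denominator is at most one. Hence, for $n\ge2$,

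$$s_n\le C\Big(1+\sum_{l\le L_n}lD_l\Big)\log n .$$

In both cases differentiation shows that $p_l(y)$ is nonincreasing and $yp_l(y)$ is nondecreasing on $(0,1/3]$. Moreover,

$$\lambda_0\{|\xi_{lj}|\le z\}\le C\kappa_n\varepsilon_l^{-1}zp_l(z),\qquad n^{-1/2}\le z\le1/4.\tag{2.2}$$

In (I) this follows from $\sigma+y\ge(y/z)(\sigma+z)$ for $0<y\le z$. In (II) the left side equals $2zp_l(z)(\log1/z)^{1-\beta}/(\beta\varepsilon_l)$. If $|y|\ge4t$, the integrand in (2.1) is at most $p_l(y/2)\le2p_l(y)$. If $|y|<4t$, apply (2.2) with $z=6t$. □

From now on the $\sigma_l$ are chosen as in the lemma. Let $\lambda$ be $\lambda_0$ conditioned on $\|\xi\|_1<\eta$. Put $\Psi(\xi)=1/(\eta-\|\xi\|_1)$ on this set, and $\Psi=\infty$ elsewhere.

**DEFINITION 2.2.** Take independently $F_0\sim\Pi_0$, an integer $K\ge0$ with $\Pr(K=k)=(1-\eta)\eta^k$, arrays $\xi_1,\xi_2,\dots$ with law $\lambda$, and an array $\xi$ with law proportional to $e^{-\Psi}d\lambda$. Set

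$$F_k=F_{k-1}^{\xi_k},\qquad G=F_K,\qquad F=G^\xi.$$

The law $\Pi$ of $F$ is the *tilted prior*, of type (I) or (II).

The functions $h_{lj}$ are recomputed at each step from the current distribution.

**THEOREM 2.1.** *We have $|\log dF/dF_0|\le2\eta(K+1)$, and this bound equals $2\eta$ with probability $1-\eta$. The tilted prior has price $r_n$ in case* (I) *and price $O((\log n)^\beta)$ in case* (II).

PROOF. Each tilt changes the log density by at most $2\eta$. The event $\{K=0,\ \|\xi\|_1\le\eta/(2n)\}$ is independent of $F_0$ and has probability at least $(1-\eta)e^{-2/\eta-s_n}$. On it the product measures satisfy $F^n\ge e^{-\eta}F_0^n$. Thus $M_n\ge e^{-s_n-C}M_n^0$. □

Fix a version $\Pi_0(\cdot\mid x)$ of the initial posterior, and let $\omega=(F_0,K,\xi_1,\dots,\xi_K)$. Let $\Gamma_x$ be the law of $\omega$ when $F_0\sim\Pi_0(\cdot\mid x)$, multiplied by $\prod_i(dG/dF_0)(x_i)$. These density ratios are defined at every point by the tilting formula. Bayes' formula makes the posterior of $(\omega,\xi)$ proportional to

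$$\Lambda_G(\xi)\,e^{-\Psi(\xi)}\,\lambda(d\xi)\,\Gamma_x(d\omega),\qquad \Lambda_G(\xi)=\prod_{i=1}^n\frac{dG^\xi}{dG}(x_i).\tag{2.3}$$

Call $x$ *regular* if (2.3) has finite mass. Since $|\log\Lambda_G|\le2n\eta$, this is equivalent to finiteness of $\Gamma_x$. The mass of (2.3) is a constant multiple of $dM_n/dM_n^0$, so almost every sample is regular under either prior.

**THEOREM 2.2.** *For every $\Pi_0$, every $n$ and every regular $x$,*

$$E[e^{\Psi(\xi)}\mid x]\le Ce^{s_n}.$$

PROOF. Let $\gamma$ be the total mass of $\Gamma_x$. Appending a tilt with law $\lambda$ turns a history of length $k$ into one of length $k+1$. Therefore

$$\Gamma_x\{K=k+1\}=\eta\int_{\{K=k\}}\int\Lambda_G\,d\lambda\,d\Gamma_x.$$

Summing over $k$ gives $\iint\Lambda_G\,d\lambda\,d\Gamma_x\le\gamma/\eta$. Restricting to $\|\xi\|_1\le\eta/(2n)$ gives

$$\iint\Lambda_Ge^{-\Psi}\,d\lambda\,d\Gamma_x\ge\gamma\,e^{-\eta-2/\eta-s_n}.$$

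The posterior expectation is the ratio of these two double integrals, and $\gamma$ cancels. □

**REMARK 2.1.** Every sample of positive $M_n^0$-probability is regular. For the orthant class there is a further criterion. Suppose the $x_i$ lie in boxes $B_i$ whose projections on each axis are disjoint. An orthant indicator is nonconstant on at most $q$ of these boxes, so the oscillations of $\log dG/dF_0$ on them sum to at most $2q\eta K$. Since $G(B_i)\le1$,

$$\prod_i\frac{dG}{dF_0}(x_i)\le e^{2q\eta K}\prod_iF_0(B_i)^{-1}.$$

If $\eta\le1/(4q)$, then $x$ is regular whenever the last product is integrable under $\Pi_0(\cdot\mid x)$. For example, when $\Pi_0$ is a point mass at a distribution of full support, every sample with no tie in any coordinate is regular.

## 3. The large-sample posterior distribution

Consider the processes

$$Z_n=n^{1/2}(F-P_n),\qquad Y_{mn}=(nN/m)^{1/2}(H_N-P_n),$$

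indexed by $\mathcal F$, with the supremum norm $\|\cdot\|$. Let $B_P$ be the $P$-Brownian bridge, the centered Gaussian process with covariance $Pfg-PfPg$. The distance $d$ between the laws of two processes is the supremum of $|E\phi(Y)-E\phi(Y')|$ over product-measurable $\phi$ that are bounded by one and have Lipschitz constant one.

Write $\Pr_G$ and $E_G$ for conditioning on $G$ and $x$. Under $\Pr_G$ the law of $\xi$ is proportional to $\Lambda_Ge^{-\Psi}d\lambda_0$, which does not involve $\Pi_0$. Also $F\le2G$.

Put $\psi_n=\log^3n$ and $\Omega_n=\{\Psi\le\psi_n\}$. By Theorem 2.2, for large $n$ and regular $x$,

$$\Pr(\Psi>\psi_n-1\mid x)\le n^{-2}.\tag{3.1}$$

For large $n$, if $\xi\in\Omega_n$ and $\|\zeta\|_1\le n^{-1/7}$, then

$$|\Psi(\xi+\zeta)-\Psi(\xi)|\le2\psi_n^2n^{-1/7}=o(1).\tag{3.2}$$

We begin with posterior analogues of the inequalities of Bernstein and Hoeffding.

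**LEMMA 3.1.** *Let $h=h_{lj}$ and let $n$ be large.*

(a) *If $Gh^2\le v$ and $1\le s/v\le n^{5/7}/4$, then*
$$\Pr\nolimits_G\{\Omega_n,\ |Z_nh|\ge9(sv)^{1/2}\}\le C\kappa_n\varepsilon_l^{-1}e^{-s}.$$

(b) *If $0\le h\le1$ and $1\le z\le\log n$, then*
$$\Pr\nolimits_G\{\Omega_n,\ |Z_nh|\ge z\}\le C\kappa_n\varepsilon_l^{-1}ze^{-2z^2}.$$

PROOF. Adding $u$ to the coordinate $\xi_{lj}$ multiplies $\Lambda_G$ by

$$J(u)=\exp\{-un^{1/2}Z_nh-n\log Fe^{u(h-Fh)}\}.\tag{3.3}$$

We claim that, for $n^{-1/2}\le t\le n^{-1/7}/2$ and either sign,

$$E_G\Big[1_{\Omega_n}\,t^{-1}\int_t^{2t}J(\pm u)\,du\Big]\le C\kappa_n\varepsilon_l^{-1}.\tag{3.4}$$

Let $\xi'$ be the shifted array. By (3.2),

$$1_{\Omega_n}J(\pm u)\Lambda_G(\xi)e^{-\Psi(\xi)}\le2\Lambda_G(\xi')e^{-\Psi(\xi')}.$$

Integrate with respect to $\lambda_0$, change variables to $\xi'$, and average over $u$. The result is at most

$$2\int\Lambda_G(\xi')e^{-\Psi(\xi')}\,\frac{\int_t^{2t}p_l(\xi'_{lj}\mp u)\,du}{t\,p_l(\xi'_{lj})}\,\lambda_0(d\xi').$$

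Only $|\xi'_{lj}|<1/4$ contributes, so (2.1) proves (3.4).

For (a), use $\log Fe^{u(h-Fh)}\le u^2Fh^2\le2u^2v$ for $|u|\le1$, and take $t=(s/(nv))^{1/2}$. On the event in question, one of the two signs gives $J(\pm u)\ge e^{9s-8s}$ for all $u\in[t,2t]$.

For (b), use $\log Fe^{u(h-Fh)}\le u^2/8$, and take $t=3zn^{-1/2}$. On the event in question, one sign makes the average of $J$ at least

$$(3z)^{-1}\int_{3z}^{6z}e^{wz-w^2/8}\,dw\ge e^{2z^2}/(Cz).$$

Markov's inequality completes both proofs. □

Given $G$, let $a_lf$ be the lower function of the first bracket at level $l$ that contains $f$. Put

$$\Delta_L(Z)=\sup_{f\in\mathcal F}|Z(f-a_Lf)|,\qquad\delta_L=\sum_{l\ge L}(l2^{-l})^{1/2}.$$

**LEMMA 3.2.** *The following hold for each $L$ and all large $n$ and $k$, with $C$ independent of $L$.*

(a) $\Pr_G\{\Omega_n,\ \Delta_L(Z_n)>C\delta_L(1+\log\kappa_n)^{1/2}+2n^{-1/6}\}\le C2^{-L}$.

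(b) *Let $P\le2G$. Let $P'$ be the empirical distribution of $k$ iid draws from $P$, or of $k$ draws without replacement from a population with empirical distribution $P$. Then*
$$\Pr\{\Delta_L(k^{1/2}(P-P'))>C\delta_L+2k^{-1/6}\}\le C2^{-L}.$$

(c) *If $P(b_{Li}-a_{Li})\le3\cdot2^{-L}$ for all $i$, then $E\Delta_L(B_P)\le C\delta_L$.*

PROOF. Let $\ell=\lceil\frac23\log_2k\rceil\ge L$ and $Z=k^{1/2}(P-P')$, where $P\le2G$ and $P'$ are probability measures. Suppose that

$$|Zh_{lj}|\le A(l2^{-l})^{1/2}\quad\text{whenever }L\le l\le\ell\text{ and }Gh_{lj}^2\le3\cdot2^{-l}.\tag{3.5}$$

This covers each link $a_lf-a_{l-1}f$ with $L<l\le\ell$, and the width $w$ of the bracket of $f$ at level $\ell$. Since $0\le f-a_\ell f\le w$,

$$|Z(f-a_\ell f)|\le k^{1/2}\max(Pw,P'w)\le2k^{-1/6}+|Zw|.$$

Summing the links gives $\Delta_L(Z)\le2A\delta_L+2k^{-1/6}$.

For (a), take $k=n$, $P=F$ and $P'=P_n$. Choose $A_0\ge2$ with $D_l\varepsilon_l^{-1}e^{-A_0l}\le2^{-l}$ for all $l$. Apply Lemma 3.1(a) with $v=3\cdot2^{-l}$ and $s=A_0l+\log\kappa_n$. A union bound shows that (3.5), with $A=C(1+\log\kappa_n)^{1/2}$, fails on $\Omega_n$ with probability at most $C2^{-L}$.

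For (b), note that $l2^l\le Ck$ for $l\le\ell$. By Bernstein's inequality, a given bound in (3.5) with $A\ge1$ fails with probability at most $2e^{-Al/C}$. This remains true without replacement (Hoeffding (1963), Theorem 4). Take $A$ large and sum.

For (c), the class $\{f-a_Lf\}$ has $L_2(P)$-radius at most $(3\cdot2^{-L})^{1/2}$. Definition 2.1, applied to $P$, bounds its covering number at radius $u<1$ by $2^{VL}(2/u^2)^V$. Dudley's inequality (van der Vaart and Wellner (1996), Corollary 2.2.8) gives $E\Delta_L(B_P)\le C(L2^{-L})^{1/2}$. □

The functions $h_{Lj}$ include the $a_{Li}$ and their products. Part (c) therefore shows that, along any sequence of pairs $(P,G)$,

$$(P-G)h_{lj}\to0\ \text{ for all }l,j\quad\Longrightarrow\quad d(B_P,B_G)\to0.\tag{3.6}$$

**THEOREM 3.1.** *Let $\mathcal F$ have uniformly polynomial bracketing, and let $\Pi$ be the tilted prior of type* (I). *Then, uniformly over all initial priors $\Pi_0$ and all regular samples $x$,*

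$$d(Z_n\mid x,\ B_{P_n})\to0\quad\text{as }n\to\infty,$$

$$d(Y_{mn}\mid x,\ B_{P_n})\to0\quad\text{as }\min(m,n)\to\infty.\tag{3.7}$$

PROOF. Call $G$ good if $\Pr_G(\Psi>\psi_n-1)\le1/n$. By (3.1), $G$ is good with posterior probability at least $1-1/n$. The law of $B_{P_n}$ does not depend on $G$. It is therefore enough to prove both limits under $\Pr_G$, along an arbitrary sequence of $(m,n,x,G)$ with $G$ good.

Fix $L$. Let $a$ be the vector $(a_{Li})_i$ and let $U=\max_j|(F-P_n)h_{Lj}|$. Define

$$A_n=\{\Psi\le\psi_n,\ U\le2n^{-1/4}\},\qquad A_n'=\{\Psi\le\psi_n-1,\ U\le n^{-1/4}\}.$$

Lemma 3.1(a) with $v=1$ and $s=\log n$ gives $\Pr_G(A_n')\to1$. By passing to subsequences, we may assume that the covariance matrix of $a$ under $P_n$ tends to some $\Sigma$. Its covariance matrix under $F$ then tends to $\Sigma$ uniformly on $A_n$.

Fix a vector $\theta$. Let $\zeta$ have entries $n^{-1/2}\theta$ in the coordinates belonging to $a$, and zeros elsewhere. We compare the conditional density at $\xi+\zeta$ with that at $\xi\in A_n$. The ratio of the factors $p_L$ tends to one uniformly, since $\log p_L$ has Lipschitz constant at most $1/\sigma_L$. The same holds for $e^{-\Psi}$ by (3.2). As in (3.3), the likelihood ratio is

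$$\exp\{-\theta^{\mathsf T}Z_na-\tfrac12\theta^{\mathsf T}\Sigma\theta+o(1)\}.$$

A change of variables gives

$$\Pr\nolimits_G(\xi-\zeta\in A_n)=(1+o(1))\,e^{-\theta^{\mathsf T}\Sigma\theta/2}\,E_G\big[1_{A_n}e^{-\theta^{\mathsf T}Z_na}\big].$$

On $A_n'$ the shift changes $\Psi$ by $o(1)$ and $U$ by $O(n^{-1/2})$. The left side is therefore eventually at least $\Pr_G(A_n')$, and it tends to one. Thus the Laplace transforms of $Z_na$ given $A_n$ converge everywhere, and $Z_na$ converges in law to $N(0,\Sigma)$.

Let $P_m'$ be the empirical distribution of the unsampled values, and put $Z_m'=m^{1/2}(P_m'-F)$. Then

$$Y_{mn}=(m/N)^{1/2}Z_n+(n/N)^{1/2}Z_m'.$$

Given $\xi\in A_n$, the vector $Z_m'a$ is a normalized sum of bounded iid terms. It converges in law to $N(0,\Sigma)$, uniformly in $\xi$. Hence $Z_na$ and $Z_m'a$ are asymptotically independent, and $Y_{mn}a$ converges in law to $N(0,\Sigma)$. So does $B_{P_n}a$.

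Finally, $A_n'$ is nonempty for large $n$, so

$$P_n(b_{Li}-a_{Li})\le2\cdot2^{-L}+n^{-1/4}\le3\cdot2^{-L}.$$

The three parts of Lemma 3.2 now apply to $Z_n$, $Z_m'$ and $B_{P_n}$, respectively. Replacing $f$ by $a_Lf$ moves each process by at most $C\delta_L+o(1)$ in the distance $d$. Both distances in the theorem thus have limit superior at most $C\delta_L$. Let $L\to\infty$. □

For orthants, suppose that $P_n$ converges weakly to a law $P$ with continuous distribution function. Then (3.6) and (3.7) give the limit $B_P$ for $Y_{mn}$ along regular samples, which is the limit in Theorem 3.1 of Lo (1986).

## 4. Coverage under the sampling design

Now let the population be fixed, with empirical distribution $H$. The symbol $H_N$ is kept for the corresponding unknown in the posterior. Call the population *regular* if all its subsamples are regular.

Almost every population under $M_N^0$ is regular. In particular, Lebesgue almost every population is regular when $\Pi_0$ is carried by positive densities. Every population is regular when $R$ is countable and $M_N^0$ charges all points. Remark 2.1 gives further cases.

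Fix $0<\alpha<1$, $v>0$ and a subclass $\mathcal F_0\subset\mathcal F$ with supremum norm $\|\cdot\|_0$. Let $c_\alpha(x)$ be the posterior $(1-\alpha)$-quantile of $\|Y_{mn}\|_0$.

**THEOREM 4.1.** *For the tilted prior of type* (I) *and simple random sampling without replacement,*

$$\Pr\{(nN/m)^{1/2}\|H-P_n\|_0\le c_\alpha(x)\}\to1-\alpha$$

*as $\min(m,n)\to\infty$, uniformly over regular populations with $\sup_{f\in\mathcal F_0}\operatorname{var}_Hf\ge v$.*

PROOF. Use the brackets of $G=H$. Put $k=\min(m,n)$, and let $P'$ be the empirical distribution of the smaller of the sample and its complement. Then

$$Y=(nN/m)^{1/2}(H-P_n)=\pm\{N/(N-k)\}^{1/2}k^{1/2}(H-P').$$

Along subsequences on which the covariance matrix of $a=(a_{Li})_i$ under $H$ converges, $Ya$ is asymptotically normal with the limiting covariance (Hájek (1960)). Lemma 3.2(b) and (c) give $d(Y,B_H)\to0$.

By Chebyshev's inequality and (3.6), $d(B_{P_n},B_H)\to0$ in probability. Theorem 3.1 then gives $d(Y_{mn}\mid x,B_H)\to0$ in probability.

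We next show that the distribution functions $\Phi_H$ of $\|B_H\|_0$ are uniformly equicontinuous. They are log-concave, because Gaussian measures are, and $\Phi_H(t)\le tv^{-1/2}$. Fix $t>0$. By Lemma 3.2(c), with probability at least $1/2$ the process $B_H$ lies in a union of balls of radius $t/2$ whose number does not depend on $H$. Two independent copies are thus within $t$ of each other with probability bounded away from zero. Their difference has the law of $2^{1/2}B_H$, so $\inf_H\Phi_H(t)>0$. Concavity bounds the slope of $\log\Phi_H$ on $[2t,\infty)$ by $t^{-1}\log(1/\Phi_H(t))$, and equicontinuity follows.

Consequently $\Phi_H(\|Y\|_0)$ is asymptotically uniform on $[0,1]$, and $\Phi_H(c_\alpha(x))\to1-\alpha$ in probability. These two facts prove the theorem. □

For $R=[0,1]$, let $\mathcal F$ consist of the half-line indicators and the identity function. One prior then gives both a band for the distribution function and an interval for the mean. For samples without ties the band is asymptotically the Kolmogorov–Smirnov band with the finite population correction. For sample variances bounded away from zero the interval is asymptotically the usual normal interval.

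We turn to unequal probabilities. Let $\pi:R\to[\pi_0,1-\pi_0]$ be a known measurable function, with $\pi_0>0$. Unit $i$ enters the sample $S$ independently with probability $\pi(X_i)$, and the data are $N$ and the sampled values. The inclusion probability may be a coordinate of $X_i$, so its relation to the study variable is unrestricted.

The map $F\mapsto Q$, where $dQ=\pi\,dF/F\pi$, is a bijection. Apply the type (I) construction to the initial prior of $Q$, with the class

$$\mathcal F\cup\{\pi_0f/\pi:\ f\in\mathcal F\cup\{1\}\},$$

and map back. Multiplication by $\pi$ commutes with multiplication by a tilt, so Theorem 2.1 holds for the resulting prior on $F$, with the same proof. Regularity below refers to the prior of $Q$.

For $f\in\mathcal F$ put

$$w=\frac{1-\pi}{\pi},\qquad b=\frac{H(wf)}{Hw},\qquad v_H=H\{w(f-b)^2\},\qquad\hat f=b+\frac1N\sum_{i\in S}\frac{f(X_i)-b}{\pi(X_i)}.$$

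Thus $\hat f$ is the Horvitz–Thompson estimator with the optimal linear adjustment for the known $N$.

**THEOREM 4.2.** *As $N\to\infty$, the posterior law of $(N/v_H)^{1/2}(H_Nf-\hat f)$ converges weakly to $N(0,1)$ in design probability. The equal-tailed credible interval of level $1-\alpha$ covers $Hf$ with design probability tending to $1-\alpha$. Both statements are uniform over $f\in\mathcal F$ and regular populations with $v_H\ge v$.*

PROOF. Put $g=f-b$, so that $H(wg)=0$. Take any sequence of populations and functions, and pass to a subsequence on which the population moments below converge. In limiting formulas these moments stand for their limits. Put

$$\nu=H\pi,\qquad\mu=\frac{H\{(1-\pi)g\}}{1-\nu},\qquad\mu_n=\frac{P_n(wg)}{P_nw},\qquad T=\frac{nP_nw-m}{N^{1/2}}.$$

Under the design, $T$ has mean zero and bounded variance. Also $(n/N)P_nh-H(\pi h)\to0$ in probability for each uniformly bounded sequence of functions $h$. It suffices to treat sequences of samples along which the required moments converge in this way and $T$ converges.

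The likelihood is that of an iid sample from $Q$, multiplied by $p^n(1-p)^m$, where $p=F\pi=1/(1+Qw)$. Given $Q$ and the data, the unsampled values are iid with law $w\,dQ/Qw$.

First omit the factor $p^n(1-p)^m$, and put

$$W=N^{1/2}\Big(H_Ng-\frac nNP_ng-\frac mN\mu_n\Big),\qquad W'=\frac{n}{N^{1/2}}(Q-P_n)w.$$

Theorem 3.1 applies to $Z_n=n^{1/2}(Q-P_n)$. The conditional mean of $W$ given $Q$ is

$$mN^{-1/2}\,\frac{Q\{w(g-\mu_n)\}}{Qw}=\nu^{1/2}Z_n\{w(g-\mu_n)\}+o_P(1).$$

The remainder of $W$ is conditionally asymptotically normal with variance $H\{(1-\pi)(g-\mu)^2\}$. Using $\pi w^2=w-(1-\pi)$ and $H(wg)=0$, we find that $(W,W')$ has a centered normal limit with

$$\operatorname{var}W=v_H+\mu^2Hw,\qquad\operatorname{cov}(W,W')=-\mu Hw,\qquad\operatorname{var}W'=Hw-\tau,$$

where $\tau=(1-\nu)/\nu$.

The omitted factor, divided by its maximum over $p$, is at most one. By Taylor expansion it equals $\exp\{-(W'+T)^2/(2\tau)\}+o_P(1)$. Restoring it therefore conditions the normal limit on $W'+e=-T$, where $e\sim N(0,\tau)$ is independent of $(W,W')$. Since $\operatorname{var}(W'+e)=Hw$, the posterior limit of $W$ is $N(\mu T,v_H)$. The identity

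$$N^{1/2}(H_Nf-\hat f)=W-\mu_nT$$

proves the first assertion.

Under the design, $N^{1/2}(\hat f-Hf)$ is a sum of independent centered terms of size $O(N^{-1/2})$, with total variance $v_H$. Lindeberg's theorem gives the second assertion. □

## 5. The price of calibration

In the next two theorems $R$ is the real line and $\mathcal F$ consists of the half-line indicators. Write $\mathrm{KL}$ for relative entropy. The hypothesis on $\Pi_0$ below holds for a point mass at a continuous distribution. It also holds for regular parametric families of continuous distributions with a positive continuous prior density (Clarke and Barron (1990)).

**THEOREM 5.1.** *Suppose that $\mathrm{KL}(P^n,M_n^0)=O(\log n)$ for some continuous $P$. Let $\Pi$ be any prior with price $r_n$ for which* (3.7) *holds with $m=n$, even if only in $P^n$-probability. Then $r_n/\log n\to\infty$.*

PROOF. The sequence $I_n=\mathrm{KL}(P^n,M_n)$ is nondecreasing, and $I_n\le r_n+O(\log n)$. By the chain rule, $I_{2n}-I_n$ is the relative entropy of $P^{2n}$ with respect to a second law. Under that law, $n$ values are drawn from $P$ and the next $n$ from their posterior predictive distribution.

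Fix $k$ half-lines in $\mathcal F$ with distinct $P$-probabilities in $(0,1)$. Their covariance matrix $\Sigma$ is nonsingular. Let $W$ and $W'$ be the vectors of values of $n^{1/2}(P_n-P)$ on these sets for the first and second blocks of observations. On these sets $Y_{nn}=2^{-1/2}(W'-W)$.

Under $P^{2n}$, the limits of $W$ and $W'$ are independent $N(0,\Sigma)$ vectors. Under the second law, (3.7) gives a limit in which $W\sim N(0,\Sigma)$ and $W'\mid W\sim N(W,2\Sigma)$. The relative entropy of the first limit with respect to the second is

$$\tfrac12E\big[\tfrac k2+\tfrac12W^{\mathsf T}\Sigma^{-1}W-k+k\log2\big]=\tfrac k2\log2.$$

Relative entropy does not increase under measurable maps and is weakly lower semicontinuous. Hence $\liminf(I_{2n}-I_n)\ge\frac k2\log2$ for every $k$. Summing over powers of two gives $I_n/\log n\to\infty$. □

For these initial priors, Theorems 2.1, 3.1 and 5.1 show that a prior with price $r_n$ and the uniform limit (3.7) exists *if and only if* $r_n/\log n\to\infty$. In particular, no mixture $c\Pi_0+(1-c)\Pi_1$ with $c>0$ has that limit.

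The next result describes what remains possible below the threshold. A related $\log\log n$ effect for nested parametric models appears in van der Pas and Grünwald (2018). Put

$$\rho_n=(\log\log n/n)^{1/2},\qquad c_\beta=\{(1-\beta)/2\}^{1/2},\qquad0<\beta<1.$$

**THEOREM 5.2.** (a) *For every $\Pi_0$, the tilted prior of type* (II) *has price $O((\log n)^\beta)$. For each $c>c_\beta$ it satisfies, uniformly over regular samples,*

$$\Pi(\|F-P_n\|>c\rho_n\mid x)\to0.$$

(b) *Let $\Pi_0$ be a point mass at a continuous $P$, let $\Pi$ be any prior with price $O((\log n)^\beta)$, and let $0<c<c_\beta$. For infinitely many $n$, the posterior probability in* (a) *exceeds $1/2$ on a set of positive $M_n$-probability.*

PROOF. (a) The price is given by Theorem 2.1. Take $c_\beta<c'<c$ and $z=c'(\log\log n)^{1/2}$. Then $\kappa_nze^{-2z^2}\to0$. For fixed $L$, Lemma 3.1(b) and (3.1) give $\max_i|Z_na_{Li}|\le z$ with posterior probability tending to one. By Lemma 3.2(a), $\Delta_L(Z_n)\le C\delta_L(\log\log n)^{1/2}$ except with posterior probability $C2^{-L}+o(1)$. For large $L$ we have $C\delta_L<c-c'$. Let $L\to\infty$.

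(b) Take a half-line $A$ with $P(A)=1/2$. Put $\theta=F(A)$ and $u(t)=\Pi(|\theta-\frac12|\le t)$. The event $|P_n(A)-\frac12|\le n^{-1/2}$ has probability at least $3/4$ under $P^n$. By Hoeffding's inequality, for large $n$ it has probability at most $e^{-\sqrt n}$ under $F^n$ whenever $|\theta-\frac12|>n^{-1/4}$. Applying (1.1) at sample size $n^2$, we obtain

$$u(n^{-1/2})\ge\exp\{-C(\log n)^\beta\}.\tag{5.1}$$

Suppose that the assertion fails. For large $n$ let $k=\lceil n(\frac12+c\rho_n+2n^{-1/2})\rceil$. The event $nP_n(A)=k$ has positive $M_n$-probability by (1.1). Given this event, the window $|\theta-k/n|\le c\rho_n$ has probability at least $1/2$.

The window lies in $n^{-1/2}<\theta-\frac12\le3c\rho_n$. It is disjoint from the central interval $|\theta-\frac12|\le n^{-1/2}$, and so has at least as much conditional probability. On the central interval the likelihood $\theta^k(1-\theta)^{n-k}$ is at least $(\log n)^{-2c^2-o(1)}$ times its maximum. Fix $\gamma$ with $2c^2<\gamma<1-\beta$. It follows that, for large $n$,

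$$u(3c\rho_n)\ge\{1+(\log n)^{-\gamma}\}\,u(n^{-1/2}).$$

Choose $\delta>0$ with $(1+\delta)(\beta+\gamma)<1$, and put $n_j=\lceil\exp j^{1+\delta}\rceil$. Eventually $3c\rho_{n_j}\le n_{j-1}^{-1/2}$, so iteration gives

$$u(n_j^{-1/2})\le C\exp\{-j^{1-(1+\delta)\gamma}/C\}.$$

This contradicts (5.1). □

Our prior depends on the class $\mathcal F$, whereas the Dirichlet process serves every measurable set. The last result shows that a prior without ties cannot do so at any price. Compare the obstruction to universal plug-in estimation in Bickel and Ritov (2003).

**PROPOSITION 5.1.** *If $\Pr(X_1=X_2)=0$ under a prior, there is a Borel set $A$ such that, for every $n$, the inequality*

$$|\Pr(X_{n+1}\in A\mid X_1,\dots,X_n)-P_n(A)|\le1/3\tag{5.2}$$

*fails with positive probability.*

PROOF. The Borel sets modulo $M_1$-null sets form a complete metric space under $M_1(A\triangle A')$. The sets that satisfy (5.2) almost surely for a given $n$ form a closed subset, since both terms are continuous in $L_1$. By Baire's theorem it suffices to show that this subset contains no ball.

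Suppose that it contains a ball about $A$. As $M_1$ is nonatomic, there is a set $B$ whose measure is positive and smaller than the radius. Let $p=\Pr(X_1,\dots,X_n\in B)>0$. Partition $B$ into finitely many pieces so that $X_{n+1}$ shares a piece with an earlier value with probability less than $2^{-n}p/3$.

Toss a fair coin for each piece. Let $A'$ be the union of $A\setminus B$ and the pieces showing heads, so that $A'$ always lies in the ball. Let $E_1$ and $E_0$ be the events that $X_1,\dots,X_n$ all lie in pieces showing heads, or all in pieces showing tails. Averaging over the coins gives $\Pr(E_1)=\Pr(E_0)\ge2^{-n}p$, so (5.2) implies

$$\Pr(E_1,X_{n+1}\in A')-\Pr(E_0,X_{n+1}\in A')\ge2^{-n}p/3.$$

Given the $X_i$, however, these two events are equally likely unless $X_{n+1}$ shares a piece with an earlier value. This is a contradiction. □

## 6. Concluding remarks

On a fixed class with uniformly polynomial bracketing, the agreement between Bayes and design-based inference requires neither conjugacy nor discreteness. Any conditionally iid model acquires it after a small reweighting, at a cost in log marginal likelihood only slightly above $\log n$.

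We have given no rate in Theorem 3.1, and convergence may be very slow when the price is near the threshold. Computation of the posterior is not addressed. Nor are unbounded study variables, or models that use covariates observed on the unsampled units.
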